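\documentclass[11pt]{article}
\usepackage{amsthm, amsmath, amssymb, enumerate, fullpage, mathtools}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\BR}{\mathbb{R}}
\newcommand{\BZ}{\mathbb{Z}}
\newcommand{\CA}{\mathcal{A}}
\newcommand{\CB}{\mathcal{B}}
\newcommand{\CR}{\mathcal{R}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Eigenfunction Barron Spaces Embed in Barron Spaces\\ Only on Weyl Alcoves}
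\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On the hypercube, Barron spaces adapted to boundary conditions are defined by absolutely convergent expansions in Laplace eigenfunctions, and two-layer networks approximate their elements at the Monte Carlo rate. We determine the domains on which this construction works. A bounded Lipschitz domain has an orthonormal Dirichlet or Neumann eigenbasis whose Barron space embeds in the spectral Barron space of the same weight if and only if it is an alcove, that is, a convex polytope whose dihedral angles are integer submultiples of \(\pi\). The best embedding constant is \(\sqrt{|W|/|\Omega|}\), where \(W\) is the Weyl group, so boxes are the only optimal domains of a given volume. On every smooth domain the construction suffers from the curse of dimensionality: on the space of weight two, networks of width \(k\) with arbitrary activations and parameters have worst-case \(H^1\) error at least \(ck^{-2/(d-1)}\).
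\end{abstract}
\tableofcontents

\section{Introduction}
Grid-based methods for a partial differential equation (PDE) in dimension \(d\) converge at a rate whose exponent decays like \(1/d\). This is the \emph{curse of dimensionality (CoD)}. Barron~\cite{Bar93} found a class of functions on which two-layer neural networks avoid it: an absolutely convergent superposition of plane waves can be sampled, and \(k\) samples give an error of order \(k^{-1/2}\) in every dimension.

Plane waves do not satisfy boundary conditions. For boundary value problems on \((0,1)^d\), Lu, Lu and Wang~\cite{LLW21} therefore used absolutely convergent expansions in products of cosines, and Chen and Huang~\cite{CH25} added products of sines. These are the Neumann and Dirichlet eigenfunctions of the cube. They have two useful properties. They diagonalize \((I-\Delta)^{-1}\), and they are superpositions of plane waves of uniformly bounded total mass. The first property controls the PDE and the second produces the network.

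The first property holds for the eigenfunctions of any domain. Accordingly, Chen and Huang propose in~\cite[Section~4]{CH25} to define Barron spaces on general domains through Dirichlet eigenfunctions, and they leave open whether their network approximation theorems extend to these spaces. We treat the domain as the unknown:
\begin{quote}
\emph{For which domains does the eigenfunction Barron space consist of Barron functions, and how much is lost on the other domains?}
\end{quote}
This is not only a question of regularity. On a smooth domain each eigenfunction is a Barron function of every weight, and what matters is uniformity along the spectrum.

\subsection{Contributions}
\label{sec:contri}
We answer the first part of the question for all bounded Lipschitz domains, all weights and both boundary conditions. An \emph{alcove} is a bounded convex polytope whose dihedral angles belong to \(\{\pi/2,\pi/3,\pi/4,\dots\}\). The following summary is made precise in Theorems~\ref{main1}, \ref{main2} and~\ref{main3}.

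\begin{theorem}[Main Results, Informal Version]
A bounded Lipschitz domain has an eigenfunction Barron space contained in the spectral Barron space of the same weight if and only if it is an alcove. The cosine network theorem of~\cite{CH25}, with its parameter bound, extends to exactly these domains. Among domains of volume one, the embedding constant is at least \(2^{d/2}\), and only boxes attain this value. On any smooth domain, approximating the unit ball of weight two to accuracy \(\varepsilon\) in \(H^1\) requires width at least \(c\,\varepsilon^{-(d-1)/2}\), for every activation and without any restriction on the parameters.
\end{theorem}

The proof has four steps.
\begin{enumerate}[Step 1.]
\item If the embedding holds, a smoothed local density of states is the Fourier transform of a measure of bounded mass. Its high-frequency limit distinguishes the boundary from the interior. We show that this forces the domain to be a convex polytope; see Proposition~\ref{prop:polytope}.
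\item An edge whose angle is not a submultiple of \(\pi\) splits a beam into two. The embedding would make the amplitude of each part continuous across the split, which is impossible; see Proposition~\ref{prop:wedge}.
\item On an alcove we unfold to a torus and compute the best constant over all eigenbases.
\item A plane wave reflected by a curved boundary spreads over many frequencies. By an uncertainty principle, some eigenfunctions are then far from all short sums of ridge functions; see Proposition~\ref{prop:hard}.
\end{enumerate}

\begin{example}
Consider \(-\Delta u+u=f\) in dimension \(d=101\), with Dirichlet or Neumann conditions, where the coefficients of \(f\) in an orthonormal eigenbasis have \(\ell^1\)-norm at most one.
\begin{enumerate}[(1)]
\item The cube and the simplex \(\{0<x_1<\dots<x_d<1\}\) are alcoves. With their standard eigenbases, width \(\mathcal O(\varepsilon^{-2})\) gives accuracy \(\varepsilon\) in \(H^1\).
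\item On a ball, or on a cube whose edges have been smoothed however slightly, the worst case requires width at least \(c\,\varepsilon^{-50}\), for every eigenbasis.
\end{enumerate}
The embedding also fails on many familiar polytopes, including the regular hexagon, the L-shaped domain, and the regular simplex in every dimension \(d\geq3\).
\end{example}

\subsection{Related Work}
Barron estimates for elliptic equations have been obtained on \(\BR^d\) in~\cite{CLL21,CHYZ26} and on the cube in~\cite{LLW21,MLLR23,CH25}. Choulli, Lu and Takase~\cite{CLT25} study boundary value problems in spectral Barron spaces on bounded open sets. Wojtowytsch~\cite{Woj26} shows that harmonic functions with ReLU Barron boundary values need not be Barron functions, which is an obstruction of a different kind, caused by a loss of regularity.

The closest results come from spectral geometry. B\'erard~\cite{Ber80} showed that alcoves have trigonometric eigenbases, and the existence of the embedding on an alcove is an immediate consequence of his formulas. McCartin~\cite{McC08} proved that no other polygon has a trigonometric eigenbasis. Rowlett et al.~\cite{RBNTV21} proved that a polytope in \(\BR^d\) is an alcove if its first Dirichlet eigenfunction extends real-analytically to \(\BR^d\). Toth and Zelditch~\cite{TZ02} asked whether uniformly bounded eigenfunctions characterize flat manifolds, and obtained an affirmative answer for quantum completely integrable Laplacians. Theorem~\ref{main1} is a rigidity statement of that type for Euclidean domains, with a stronger norm and no dynamical hypothesis.

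Several of our tools are classical. Weak limits of characters, used in Lemma~\ref{lem:reflect}, come from the theory of idempotent measures~\cite{Coh60,IA64}. Step~4 uses the Hilbert--Schmidt uncertainty argument of Donoho and Stark~\cite{DS89}. The idea of applying an uncertainty principle to the propagator in order to delocalize eigenfunctions appears in~\cite{AN07}. The behavior of ridge functions under polynomial projection on a ball goes back to~\cite{LS75,Pet98}.

\subsection{Organization}
Definitions and precise statements are in Section~\ref{sec:2}, and the four steps are carried out in Section~\ref{sec:3}. Appendix~\ref{sec:A} contains a domain convergence argument and a geometric optics construction.

\section{Barron Spaces and Main Results}
\label{sec:2}
The following assumption is in force throughout. Functions and outer network coefficients may be complex.

\begin{assumption}[Domain and Eigenbasis]
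\hfill
\begin{enumerate}[(1)]
\item The set \(\Omega\subseteq\BR^d\), \(d\geq2\), is bounded, open and connected. Near each boundary point it is, in suitable orthonormal coordinates, the region above the graph of a Lipschitz function.
\item The operator \(\Delta_\Omega\) is the Dirichlet or the Neumann Laplacian. We put \(\varsigma=-1\) in the first case and \(\varsigma=1\) in the second.
\item An \emph{eigenbasis} is any orthonormal basis \(\Phi=(\phi_j)_{j\geq1}\) of \(L^2(\Omega)\) with \(-\Delta_\Omega\phi_j=\mu_j^2\phi_j\) and \(0\leq\mu_1\leq\mu_2\leq\cdots\).
\end{enumerate}
\end{assumption}

We use the standard Weyl bound
\begin{equation}
\label{eq:weyl}
\#\{j:\mu_j\leq\mu\}\leq C\mu^d\qquad(\mu\geq1).
\end{equation}
Constants may depend on \(\Omega\), and hence on \(d\). We write \(e_\xi(x)=e^{i\xi\cdot x}\). For a complex measure \(\sigma\) on \(\BR^d\), we denote its total variation by \(\|\sigma\|\) and put \(\check\sigma=\int e_\xi\dd\sigma(\xi)\). The Fourier transform \(f\mapsto\widehat f\) is unitary on \(L^2(\BR^d)\), and \(m(D)\) is the multiplier with symbol \(m\).

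\subsection{Barron Spaces on a Bounded Domain}
\begin{definition}[Barron Norms]
Let \(n\geq0\), with the convention \(0^0=1\). The \emph{spectral Barron space} \(\CB^n(\Omega)\) and the \emph{eigenfunction Barron space} \(\CB^n_\Phi(\Omega)\) consist of the \(g\in L^2(\Omega)\) for which, respectively,
\begin{align*}
\|g\|_{\CB^n(\Omega)}&\coloneqq\inf\Big\{\int(1+|\xi|^n)\dd|\sigma|(\xi): g=\check\sigma\text{ on }\Omega\Big\},\\
\|g\|_{\CB^n_\Phi(\Omega)}&\coloneqq\sum_j|\langle g,\phi_j\rangle|\,(1+\mu_j^n)
\end{align*}
are finite. For open \(\Omega'\subseteq\Omega\) we also put \(\|g\|_{\CA(\Omega')}\coloneqq\inf\{\|\sigma\|:g=\check\sigma\text{ on }\Omega'\}\).
\end{definition}

Both Barron spaces are Banach spaces continuously embedded in \(L^2(\Omega)\). Set
\[
\beta_j\coloneqq\frac{\|\phi_j\|_{\CB^n(\Omega)}}{1+\mu_j^n}\in(0,\infty].
\]
By the closed graph theorem, \(\CB^n_\Phi(\Omega)\subseteq\CB^n(\Omega)\) if and only if \(\sup_j\beta_j<\infty\). This supremum is then the norm of the inclusion.

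On the cube, the sine and cosine bases give the spaces \(\CB^n_s\) and \(\CB^n_c\) of~\cite{CH25}, up to normalization. For example, \(\|g\|_{\CB^n_s}=2^{d/2}\|g\|_{\CB^n_\Phi}\). The space \(\CB^n_e\) of~\cite{CH25} allows only measures on \(\pi\BZ^d\), so its norm dominates that of \(\CB^n\).

\begin{definition}[Geometric Notions]
\hfill
\begin{enumerate}[(1)]
\item The domain \(\Omega\) is an \emph{alcove} if it is the interior of a convex polytope all of whose dihedral angles \(\alpha\) satisfy \(\pi/\alpha\in\BZ\). Its \emph{Weyl group} \(W\subseteq O(d)\) is generated by the reflections in the linear hyperplanes parallel to its facets.
\item The domain \(\Omega\) is a \emph{polyhedron} if \(\partial\Omega\) lies in finitely many hyperplanes. Convexity is not required.
\item A \emph{curved point of rank \(r\geq1\)} is a point near which \(\partial\Omega\) is \(C^\infty\) and at which at least \(r\) principal curvatures are nonzero.
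\end{enumerate}
\end{definition}

A smooth domain has a curved point of rank \(d-1\), for instance a boundary point farthest from the origin. The planar alcoves are the rectangles and the equilateral, half-equilateral and isosceles right triangles. We need the following classical facts; see~\cite[Theorem~6.4.3]{Dav08}, \cite[Chapter~V, \S3]{Bou02} and~\cite[Section~3.9]{Hum90}.

\begin{theorem}[Reflection Groups]
\label{thm:coxeter}
Let \(\Omega\) be an alcove, and let \(\widetilde W\) be the group generated by the reflections in its facets. The images of \(\Omega\) under distinct elements of \(\widetilde W\) are disjoint, and their closures cover \(\BR^d\). The group \(W\) is finite. With a suitable vertex as origin, \(\widetilde W=\Lambda\rtimes W\) for a lattice \(\Lambda\) of rank \(d\). There are integers \(n_1,\dots,n_d\geq2\) such that \(|W|=\prod_in_i\) and \(W\) contains exactly \(\sum_i(n_i-1)\) reflections.
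\end{theorem}

\subsection{Main Results}
\begin{theorem}[Main Result 1]
\label{main1}
Let \(n\geq0\).
\begin{enumerate}[(1)]
\item If \(\Omega\) is not an alcove, then every eigenbasis satisfies
\[
\lim_{J\to\infty}\frac1J\sum_{j\leq J}\beta_j^2=\infty.
\]
In particular, \(\CB^n_\Phi(\Omega)\not\subseteq\CB^n(\Omega)\).
\item If \(\Omega\) is an alcove with Weyl group \(W\), then
\[
\min_\Phi\,\sup_j\beta_j=\sqrt{|W|/|\Omega|}.
\]
Moreover \(|W|\geq2^d\), with equality if and only if \(\Omega\) is a rectangular box.
\end{enumerate}
\end{theorem}

\begin{remark}
The proof of (1) uses only high frequencies, so the conclusion persists if finitely many terms are omitted. In (2), a real eigenbasis attains the minimum up to a factor \(\sqrt2\). Part (2) shows that the embedding of the sine space in~\cite[Proposition~2.4]{CH25} cannot be improved by any change of eigenbasis, or of domain at fixed volume.
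\end{remark}

Theorem~\ref{main1} differs from the characterizations in~\cite{McC08,RBNTV21} in two ways.
\begin{enumerate}[(1)]
\item Those results assume that the domain is a polytope, whereas here this is part of the conclusion. The analytic extension criterion cannot give it, since the eigenfunctions of a ball are entire.
\item No extension satisfying the eigenvalue equation is assumed, so the Schwarz reflection argument is unavailable. For \(n=0\) the given extensions are merely continuous.
\end{enumerate}

To measure the loss on curved domains, let
\[
\CR_k\coloneqq\Big\{\sum_{i=1}^k\varphi_i(w_i\cdot x):|w_i|=1,\ \varphi_i\in L^2_{\mathrm{loc}}(\BR)\Big\}.
\]
This class contains all two-layer networks of width \(k\) with locally square integrable activations, which may differ from neuron to neuron. The \(H^1\)-norm of a function outside \(H^1(\Omega)\) is taken to be infinite.

\begin{theorem}[Main Result 2]
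\label{main2}
Suppose that \(\Omega\) has a curved point of rank \(r\), and let \(\Phi\) be any eigenbasis.
\begin{enumerate}[(1)]
\item Let \(n\geq1\). There is \(c=c(\Omega,n)>0\) such that for every \(k\geq1\) some \(g\) with \(\|g\|_{\CB^n_\Phi(\Omega)}=1\) satisfies
\[
\inf_{N\in\CR_k}\|g-N\|_{H^s(\Omega)}\geq c\,k^{-2(n-s)/r},\qquad s=0,1.
\]
\item If \(m,n\geq0\) and \(n<m+r/4\), then \(\CB^n_\Phi(\Omega)\not\subseteq\CB^m(\Omega)\).
\end{enumerate}
\end{theorem}

\begin{remark}[Consequence for PDEs]
\label{rmk:pde}
The unit ball of \(\CB^2_\Phi(\Omega)\) is the set of solutions of \((I-\Delta_\Omega)u=f\) with \(\sum_j|\langle f,\phi_j\rangle|\leq1\). On a smooth domain these solutions require width \(c\,\varepsilon^{-(d-1)/2}\) in the worst case. Thus the width bound \(d^{C|\log\varepsilon|}=\varepsilon^{-C\log d}\) of~\cite{CH25} fails there for large \(d\), even for constant coefficients and with any prefactor depending on \(\Omega\). In the other direction, \(\CB^2_\Phi(\Omega)\) embeds in \(H^2(\Omega)\) by elliptic regularity, and trigonometric approximation of an extension gives the rate \(k^{-1/d}\). The optimal exponent therefore lies between \(1/d\) and \(2/(d-1)\).
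\end{remark}

Finally, we formulate the analogues of~\cite[Theorems~3.10 and~3.11]{CH25}. We say that \(\Phi\) has the \emph{cosine property} if there is a constant \(C\) such that every \(g\) with \(\|g\|_{\CB^2_\Phi(\Omega)}\leq1\) admits, for every \(k\geq1\), a network \(N_k\) with \(\|N_k-g\|_{H^1(\Omega)}\leq C/\sqrt k\) of the form
\begin{equation}
\label{eq:cos}
N_k(x)=\frac1k\sum_{i=1}^ka_i\cos(w_i\cdot x+b_i),\qquad\frac1k\sum_{i=1}^k|a_i|(1+|w_i|^2)\leq C.
\end{equation}
The \emph{ReLU property} is defined in the same way, with
\begin{equation}
\label{eq:relu}
N_k(x)=\gamma+\sum_{i=1}^ka_i\ReLU(w_i\cdot x+b_i),\qquad|w_i|=1,\qquad\sum_{i=1}^k|a_i|\leq C.
\end{equation}

\begin{theorem}[Main Result 3]
\label{main3}
\hfill
\begin{enumerate}[(1)]
\item The domain \(\Omega\) has an eigenbasis with the cosine property if and only if it is an alcove.
\item Suppose that \(\Omega\) is a polyhedron or has a curved point. Then it has an eigenbasis with the ReLU property if and only if it is an alcove.
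\end{enumerate}
\end{theorem}

\section{Proof of the Main Results}
\label{sec:3}
We first record some facts used in several steps. For \(0<h\leq1\), let \(J_h\coloneqq\{j:1/2\leq h\mu_j\leq2\}\), and let \(\Pi_h\) be the orthogonal projection onto the span of \(\{\phi_j:j\in J_h\}\). For \(a\in C_c^\infty(\Omega)\) we have \(\|(h^2\Delta+|\zeta|^2)(ae_{\zeta/h})\|_{L^2}=\mathcal O(h)\). The spectral theorem gives
\begin{equation}
\label{eq:proj}
\|(I-\Pi_h)(ae_{\zeta/h})\|_{L^2(\Omega)}=\mathcal O(h)\quad\text{uniformly for }3/4\leq|\zeta|\leq3/2.
\end{equation}

If \(\kappa\in C_c^\infty(B(0,\delta))\) is radial and \(\dist(x,\BR^d\setminus\Omega)\geq\delta\), then
\begin{equation}
\label{eq:mean}
(\kappa*\phi_j)(x)=\phi_j(x)\int\kappa\,e_\xi\qquad\text{for }|\xi|=\mu_j.
\end{equation}
Indeed, the spherical means of \(\phi_j(x+\cdot)\) and of \(\phi_j(x)e_\xi\) are smooth radial solutions of the same Helmholtz equation, and they agree at the origin. Fix a radial \(\kappa_1\in C_c^\infty(B(0,1))\) with \(\int\kappa_1e_\xi=1\) for \(|\xi|=1\), and put \(\kappa_\mu=\mu^d\kappa_1(\mu\,\cdot)\). For each \(\Omega'\Subset\Omega\) we obtain
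\begin{equation}
\label{eq:repro}
\phi_j=\kappa_{\mu_j}*\phi_j\quad\text{on }\Omega'\text{ for all large }j.
\end{equation}

The next lemma removes the weight \(n\) from the problem.

\begin{lemma}
\label{lem:average}
Let \(g\in C_c^\infty(\BR^d)\), and let \(K\subseteq(0,\infty)\) be compact. There is \(C\) with the following property. If \(h\leq1\), \(h\mu_j\in K\) and \(\beta_j<\infty\), then some measure \(\sigma\) with \(\|\sigma\|\leq C\beta_j\) satisfies
\[
\int\phi_j(x+hz)g(z)\dd z=\check\sigma(x)\quad\text{whenever }x+h\supp g\subseteq\Omega.
\]
In particular, for \(\Omega'\Subset\Omega\) and all large \(j\),
\begin{equation}
\label{eq:local}
\|\phi_j\|_{\CA(\Omega')}\leq C\beta_j.
\end{equation}
\end{lemma}
\begin{proof}
Write \(\phi_j=\check\sigma_j\) on \(\Omega\) with \(\int(1+|\xi|^n)\dd|\sigma_j|\leq2\beta_j(1+\mu_j^n)\). Choose an integer \(p\geq n/2\). The function \(G(\xi)=\int e_\xi\,(-\Delta)^pg\) is bounded and is \(\mathcal O(|\xi|^{2p})\), so \(|G(\xi)|\leq C|\xi|^n\). Integration by parts gives
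\[
\int\phi_j(x+hz)g(z)\dd z=(h\mu_j)^{-2p}\int e_\xi(x)G(h\xi)\dd\sigma_j(\xi).
\]
The measure on the right has mass at most \(Ch^n(1+\mu_j^n)\beta_j\leq C\beta_j\). For~\eqref{eq:local}, take \(g=\kappa_1\) and \(h=1/\mu_j\), and use~\eqref{eq:repro}.
\end{proof}

Suppose that the averages in Theorem~\ref{main1}(1) are bounded along a subsequence of \(J\). Given \(L>0\), take \(h=2L/\mu_J\) along this subsequence. Then \(h\mu_j\leq L\) implies \(j\leq J\), and \(J\leq Ch^{-d}\) by~\eqref{eq:weyl}. Hence the following condition holds:
\begin{equation}
\label{eq:H}
\liminf_{h\to0}\ h^d\sum_{h\mu_j\leq L}\beta_j^2<\infty\quad\text{for every }L>0.
\end{equation}
Steps~1 and~2 show that~\eqref{eq:H} is possible only on an alcove.

\subsection{Step 1: Convexity and Flatness}
\begin{proposition}
\label{prop:polytope}
If~\eqref{eq:H} holds, then \(\Omega\) is the interior of a convex polytope.
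\end{proposition}

Call \(y\in\partial\Omega\) \emph{regular} if the boundary is differentiable at \(y\). Regular points are dense by Rademacher's theorem. At such a point, let \(\nu_y\) be the inward unit normal, let \(H_y=\{z:z\cdot\nu_y>0\}\), and let \(R_y\) be the reflection in \(\partial H_y\). Put \(g_{x,h}=h^{-d/2}g((\cdot-x)/h)\). The following lemma is proved in Appendix~\ref{app:blowup}.

\begin{lemma}
\label{lem:blowup}
Let \(m\in C_c((0,\infty))\) and \(g\in C_c^\infty(\BR^d)\) be real. As \(h\to0\),
\[
\sum_jm(h\mu_j)|\langle\phi_j,g_{x,h}\rangle|^2\longrightarrow
\begin{cases}
\langle m(|D|)g,g\rangle,&x\in\Omega,\\
\langle m(|D|)g,g+\varsigma\,g\circ R_x\rangle,&x\text{ regular and }\supp g\subseteq H_x.
\end{cases}
\]
\end{lemma}

To use this discontinuous limit, we pass to the Bohr compactification \(\mathbb G\). It is the compact group of all homomorphisms \(\theta\) from \(\BR^d\) to the unit circle, continuous or not, with the topology of pointwise convergence.

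\begin{lemma}
\label{lem:reflect}
Let \(F(x)=\int_{\mathbb G}\theta(x)\dd\sigma(\theta)\) for a complex Radon measure \(\sigma\), and suppose that \(F\) vanishes on an open set \(V\subseteq\BR^d\). If \(z_l\to0\) and \(x_0-z_l\in V\) for all \(l\), then \(F(x_0+z_l)\to0\).
\end{lemma}
\begin{proof}
It suffices to find a subsequence with this limit, since the hypotheses pass to subsequences. We may thus assume that the functions \(\theta\mapsto\theta(z_l)\) converge weakly in \(L^2(|\sigma|)\) to a function \(Y\). Then \(|Y|\leq1\) almost everywhere, and \(F(x_0+z_l)\to\int Y\theta(x_0)\dd\sigma\). For \(p\geq1\), taking one weak limit at a time gives
\[
\int Y|Y|^{2p}\theta(x_0)\dd\sigma=\lim_{l_1\to\infty}\cdots\lim_{l_{2p+1}\to\infty}F\big(x_0-z_{l_1}-\dots-z_{l_p}+z_{l_{p+1}}+\dots+z_{l_{2p+1}}\big).
\]
For fixed \(l_1\), the argument of \(F\) lies in \(V\) once all other indices are large. Hence these integrals vanish, and so
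\[
\int Y\big(1-(1-|Y|^2)^q\big)\theta(x_0)\dd\sigma=0\qquad\text{for all integers }q\geq1.
\]
Letting \(q\to\infty\) gives \(\int Y\theta(x_0)\dd\sigma=0\) by dominated convergence.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:polytope}}]
Around a given boundary point choose an open cylinder \(Q=B'\times(-t_0,t_0)\), with \(B'\) a ball, such that \(\Omega=\{x_d>\psi(x')\}\) in a neighborhood of \(\overline Q\). Here \(\psi\) is \(\ell\)-Lipschitz and \(|\psi|<t_0\). Put \(X=\overline\Omega\cap Q\), and take a nonzero \(g\geq0\) in \(C_c^\infty(\{z_d>\ell|z'|\})\). For small \(h\) we have \(X+h\supp g\subseteq\Omega\). Also \(\supp g\subseteq H_y\) for every regular \(y\in Q\).

Since the heat kernel on \(\BR^d\) is positive, there is \(c_0>0\) with \(\langle e^\Delta g,g\circ R\rangle\geq2c_0\) for all \(R\in O(d)\). Choose a real \(m\in C_c((0,\infty))\) with \(\|(m(|D|)-e^\Delta)g\|_{L^2}\|g\|_{L^2}\leq c_0\), and define
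\[
F_h(x)\coloneqq\varsigma\Big(\sum_jm(h\mu_j)|\langle\phi_j,g_{x,h}\rangle|^2-\langle m(|D|)g,g\rangle\Big),\qquad x\in X.
\]
Note that \(\langle\phi_j,g_{x,h}\rangle=h^{d/2}\int\phi_j(x+hz)g(z)\dd z\), and that \(|\check\sigma|^2\) is the transform of a measure of mass at most \(\|\sigma\|^2\). Lemma~\ref{lem:average} and~\eqref{eq:H} therefore give a constant \(M\), a sequence \(h\to0\), and measures \(\sigma_h\) such that
\[
F_h=\check\sigma_h\ \text{ on }X,\qquad\|\sigma_h\|\leq M.
\]
By Lemma~\ref{lem:blowup}, \(F_h\to0\) pointwise on \(\Omega\cap Q\). Let \(y\in Q\) be regular and \(z\in H_y\cup\{0\}\). Then \(y+hz\in X\) for small \(h\), and the same lemma applied to \(g(\cdot-z)\) gives
\begin{equation}
\label{eq:profile}
F_h(y+hz)\to f_y(z\cdot\nu_y),\qquad f_y(s)\coloneqq\int(m(|D|)g)(v)\,g(R_yv-2s\nu_y)\dd v.
\end{equation}
The function \(f_y\) is real and continuous, \(f_y(0)\geq c_0\), and \(f_y(s)\to0\) as \(s\to\infty\).

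\medskip
\noindent\textbf{The function \(\psi\) is convex on \(B'\).}
Push the measures \(\sigma_h\) to \(\mathbb G\) by \(\xi\mapsto e_\xi\), and take a weak-\(*\) cluster point. The associated function \(F\) of Lemma~\ref{lem:reflect} vanishes on \(\Omega\cap Q\) and is at least \(c_0\) at every regular point of \(Q\).

Suppose that \(\psi\) is not convex. On some segment, \(\psi\) minus its affine interpolant at the endpoints has a positive maximum. At the first point \(x'\) where this maximum is attained, there are \(v_l\to0\) with
\[
\psi(x'+v_l)+\psi(x'-v_l)<2\psi(x').
\]
After a small perturbation of each \(v_l\), the function \(\psi\) is also differentiable at \(x'+v_l\). Put \(x_0=(x',\psi(x'))\) and \(z_l=(v_l,\psi(x'+v_l)-\psi(x'))\). For large \(l\), the point \(x_0-z_l\) lies in \(\Omega\cap Q\), while \(x_0+z_l\) is a regular point of \(Q\). This contradicts Lemma~\ref{lem:reflect}.

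\medskip
\noindent\textbf{Only finitely many normals occur in \(Q\).}
Let \(y_1,\dots,y_q\in Q\) be regular points with pairwise nonparallel normals \(\nu_1,\dots,\nu_q\). Let \(\tau_{h,i}\) be the image of \(e^{i\xi\cdot y_i}\dd\sigma_h(\xi)\) under \(\xi\mapsto h\xi\). Then \(\check\tau_{h,i}(z)=\check\sigma_h(y_i+hz)\), and \(\tau_h\coloneqq|\tau_{h,i}|\) does not depend on \(i\). Along a subsequence, \(\tau_{h,i}\to\tau^{(i)}\) and \(\tau_h\to\tau\) weak-\(*\) in \(C_0(\BR^d)^*\), with \(|\tau^{(i)}|\leq\tau\) and \(\|\tau\|\leq M\).

The transforms converge as distributions. Hence~\eqref{eq:profile} and continuity give \(\check\tau^{(i)}(z)=f_{y_i}(z\cdot\nu_i)\) on \(\overline{H_{y_i}}\). Averaging over larger and larger balls in the hyperplane \(\{z\cdot\nu_i=s\}\) yields
\[
f_{y_i}(s)=\int_{\BR\nu_i}e^{is\xi\cdot\nu_i}\dd\tau^{(i)}(\xi),\qquad s\geq0.
\]
It follows that
\[
c_0\leq\lim_{s\to\infty}|f_{y_i}(0)-f_{y_i}(s)|\leq2\,\tau(\BR\nu_i\setminus\{0\}).
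\]
These punctured lines are disjoint, so \(q\leq2M/c_0\).

\medskip
We have shown that the closed connected set \(\overline\Omega\) is locally convex. It is therefore convex, by the Tietze--Nakajima theorem~\cite{Val64}. A convex body is the intersection of its supporting half-spaces at regular points~\cite[Theorem~18.8]{Roc70}. Finitely many cylinders cover \(\partial\Omega\), so there are only finitely many such half-spaces.
\end{proof}

\subsection{Step 2: Dihedral Angles}
Let \((\rho,\vartheta,x'')\) be cylindrical coordinates on \(\BR^2\times\BR^{d-2}\).

\begin{proposition}
\label{prop:wedge}
Suppose that \(\Omega\) coincides in a ball \(B(0,2\rho_0)\) with the wedge \(\{\rho>0,\ 0<\vartheta<\alpha\}\), where \(0<\alpha<2\pi\) and \(\pi/\alpha\notin\BZ\). Then there is \(\Omega'\Subset\Omega\) such that every eigenbasis satisfies
\[
\lim_{h\to0}h^d\sum_{j\in J_h}\|\phi_j\|_{\CA(\Omega')}^2=\infty.
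\]
\end{proposition}
\begin{proof}
\textbf{Unfolding.}
Let \(\mathcal E=\{\rho=0\}\) be the edge. Let \(\widetilde X=\{(\rho,\vartheta,x''):\rho>0,\ \vartheta\in\BR\}\) be the universal cover of \(\BR^d\setminus\mathcal E\), with its flat metric. We regard the wedge as a subset of \(\widetilde X\). For \(v\in C_c^\infty(\widetilde X)\) supported over \(B(0,2\rho_0)\), set
\[
(Pv)(\rho,\vartheta,x'')\coloneqq\sum_{l\in\BZ}\big(v(\rho,2l\alpha+\vartheta,x'')+\varsigma\,v(\rho,2l\alpha-\vartheta,x'')\big),\qquad0<\vartheta<\alpha.
\]
This function vanishes near \(\mathcal E\) and satisfies the boundary condition on both faces. Extended by zero, it lies in the domain of \(\Delta_\Omega\), and \(\Delta_\Omega Pv=P\Delta v\).

Choose \(\vartheta_0\in(0,\alpha)\) with \(\vartheta_0\pm\pi\notin\alpha\BZ\). The maps \(\vartheta\mapsto2l\alpha\pm\vartheta\) fold \(\vartheta_0+\pi\) and \(\vartheta_0-\pi\) to angles \(\vartheta_+\) and \(\vartheta_-\) in \((0,\alpha)\). If these were equal, then \(\vartheta_0+\pi\equiv\pm(\vartheta_0-\pi)\) modulo \(2\alpha\), so that \(\pi\in\alpha\BZ\) or \(\vartheta_0\in\alpha\BZ\). Both are excluded. Thus \(q_\pm=(\rho_0,\vartheta_\pm,0)\) are distinct points of \(\Omega\).

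Put \(p=(\rho_0,\vartheta_0,0)\), \(T=2\rho_0\) and \(B=B(p,2\delta)\), with \(\delta\) small. Let \(Z\) be a ball about \(-p/\rho_0\), so small that the hyperplane \(\Sigma_\zeta=\mathcal E+\BR\zeta\) meets \(B(p,\delta)\) for all \(\zeta\in Z\). For \(y\in B\setminus\Sigma_\zeta\), the segment \(y+t\zeta\), \(0\leq t\leq T\), misses \(\mathcal E\) and ends near \(-p\). Its lift starting at \(y\) ends near \((\rho_0,\vartheta_0+\pi,0)\) if \(y\) lies on one side \(B^+_\zeta\) of \(\Sigma_\zeta\) in \(B\), and near \((\rho_0,\vartheta_0-\pi,0)\) if \(y\) lies on the other side. In the first case the folded endpoint is \(O(y+T\zeta)\), where \(O\) is a fixed orthogonal map with \(O(-p)=q_+\). In the second case it is near \(q_-\). For small \(\delta\) and \(Z\), endpoints of the second kind lie outside \(O(B+TZ)\), and
\[
\Omega'\coloneqq B\cup O(B+TZ)\Subset\Omega.
\]

\medskip
\noindent\textbf{The beam splits.}
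Let \(U_h=\exp(iTh\Delta_\Omega/2)\). Fix \(\zeta\in Z\) and \(a\in C_c^\infty(B\setminus\Sigma_\zeta)\). Lift the function
\[
v(t,x)=a(x-t\zeta)\,e^{i(\zeta\cdot x-t|\zeta|^2/2)/h}
\]
to \(\widetilde X\) along the segments above. Direct computation gives \((i\partial_t+\frac h2\Delta)v=\mathcal O(h)\). By Duhamel's formula, \(U_h(ae_{\zeta/h})=Pv(T)+\mathcal O(h)\) in \(L^2(\Omega)\). Moreover, for a fixed sign \(\varsigma_0\) and all \(y\in B\),
\[
(Pv(T))(O(y+T\zeta))=\varsigma_0\,e^{i(\zeta\cdot y+T|\zeta|^2/2)/h}\,\mathbf 1_{B^+_\zeta}(y)\,a(y).
\]
Define contractions \(V_h\) on \(L^2(B)\) by
\[
(V_ha)(y)\coloneqq\varsigma_0\,e^{-i(\zeta\cdot y+T|\zeta|^2/2)/h}\,\big[U_h\Pi_h(ae_{\zeta/h})\big](O(y+T\zeta)).
\]
By~\eqref{eq:proj} and density, \(V_h\) converges strongly to multiplication by \(\mathbf 1_{B^+_\zeta}\). Its kernel is
\[
V_h(y,y')=\sum_{j\in J_h}c_j\,e^{-i\zeta\cdot(y-y')/h}\,\phi_j(O(y+T\zeta))\,\overline{\phi_j(y')},\qquad|c_j|=1.
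\]
Fix \(\varrho\in C_c^\infty(B(0,\delta))\) with \(\varrho(0)=1\). For \(y\in B(p,\delta)\) put
\[
A_{h,\zeta}(y)\coloneqq\int V_h(y,y')\varrho(y-y')\dd y'=(2\pi)^{-d/2}\int\widehat\varrho(\eta)\,e_\eta(y)\,(V_he_{-\eta})(y)\dd\eta.
\]
Strong convergence and dominated convergence in \(\eta\) give
\begin{equation}
\label{eq:shadow}
A_{h,\zeta}\to\mathbf 1_{B^+_\zeta}\quad\text{in }L^2(B(p,\delta)),\quad\text{for every }\zeta\in Z.
\end{equation}

\medskip
\noindent\textbf{Bounded norms prevent splitting.}
Suppose that the conclusion fails. Along a sequence \(h\to0\) we can then write \(\phi_j=\check\sigma_j\) on \(\Omega'\) with \(h^d\sum_{j\in J_h}\|\sigma_j\|^2\leq C\). Inserting these representations in the kernel gives
\[
A_{h,\zeta}(y)=(2\pi)^{d/2}\sum_{j\in J_h}c_j\,\check\sigma_j(O(y+T\zeta))\int e^{-i\xi\cdot y}\,\widehat\varrho(\zeta/h-\xi)\dd\overline{\sigma_j}(\xi).
\]
Hence \(A_{h,\zeta}\) agrees on \(B(p,\delta)\) with the transform of a measure of mass at most
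\[
G_h(\zeta)\coloneqq(2\pi)^{d/2}\sum_{j\in J_h}\|\sigma_j\|\int|\widehat\varrho(\zeta/h-\xi)|\dd|\sigma_j|(\xi).
\]
We have \(\int_ZG_h\dd\zeta\leq Ch^d\sum_{j\in J_h}\|\sigma_j\|^2\leq C\). By Fatou's lemma there is \(\zeta\in Z\) for which \(G_h(\zeta)\) is bounded along a subsequence. Let \(\tau\) be a weak-\(*\) limit of the corresponding measures. By~\eqref{eq:shadow}, the continuous function \(\check\tau\) equals \(\mathbf 1_{B^+_\zeta}\) almost everywhere on \(B(p,\delta)\). This is impossible, because \(\Sigma_\zeta\) passes through that ball.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{main1}(1)}]
If the averages do not tend to infinity, then~\eqref{eq:H} holds, and \(\Omega\) is a convex polytope by Proposition~\ref{prop:polytope}. Near a relative interior point of any face of codimension two, it is a wedge with some angle \(\alpha\). By~\eqref{eq:local} and~\eqref{eq:H}, the conclusion of Proposition~\ref{prop:wedge} fails for every \(\Omega'\Subset\Omega\). Hence \(\pi/\alpha\in\BZ\), and \(\Omega\) is an alcove.
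\end{proof}

\subsection{Step 3: The Optimal Constant on an Alcove}
\begin{proof}[\textbf{Proof of Theorem~\ref{main1}(2)}]
We use Theorem~\ref{thm:coxeter}, and put \(\Lambda^*=\{\omega:\omega\cdot\Lambda\subseteq2\pi\BZ\}\). For \(S\in W\), let \(\epsilon_S=\det S\) in the Dirichlet case and \(\epsilon_S=1\) in the Neumann case. Repeated odd or even reflection identifies \(L^2(\Omega)\) with the space of Fourier series \(u=\sum_{\omega\in\Lambda^*}c_\omega e_\omega\) satisfying \(c_{S\omega}=\epsilon_Sc_\omega\). Under this identification, \(\|u\|^2_{L^2(\Omega)}=|\Omega|\sum_\omega|c_\omega|^2\).

\medskip
\noindent\textbf{Upper bound.}
As in~\cite{Ber80}, put \(\Theta_\omega=\sum_{S\in W}\epsilon_Se_{S\omega}\). These functions are odd or even about every facet, so they satisfy the boundary condition. The nonzero ones, with one \(\omega\) taken from each orbit, form an orthogonal basis of eigenfunctions. After normalization, \(\Theta_\omega\) has \(|W\omega|\) coefficients, each of modulus \((|W\omega||\Omega|)^{-1/2}\). This basis therefore has \(\beta_j\leq\sqrt{|W|/|\Omega|}\). Since \(\overline{\Theta_\omega}=\Theta_{-\omega}\), taking real and imaginary parts gives a real eigenbasis at the cost of a factor at most \(\sqrt2\).

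\medskip
\noindent\textbf{Lower bound.}
Let \(\Phi\) be any eigenbasis with \(\beta\coloneqq\sup_j\beta_j<\infty\), and write \(\phi_j=\sum_{|\omega|=\mu_j}c_{j,\omega}e_\omega\). Fix \(0<\varepsilon<1\) and \(0\leq a\in C_c^\infty(\Omega)\) with \(\int a=1\). The function \(\widetilde a(\xi)=\int ae_\xi\) decays rapidly, and \(|\widetilde a|\leq\widetilde a(0)=1\). Hence there is \(R\) such that
\begin{equation}
\label{eq:sep}
\sum_{\xi\in\Xi}|\widetilde a(\xi)|\leq1+\varepsilon\quad\text{for every \(R\)-separated set }\Xi\subseteq\BR^d.
\end{equation}
Call \(\omega\in\Lambda^*\) \emph{good} if its stabilizer in \(W\) is trivial and no other point of \(\Lambda^*\) of the same length lies within distance \(R\) of it. The good points form a \(W\)-invariant set, and the other points lie on finitely many hyperplanes. If \(\mathcal G(\mu)\) counts the good points of length at most \(\mu\), it follows that
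\begin{equation}
\label{eq:count}
\#\{j:\mu_j\leq\mu\}=(1+o(1))\,\mathcal G(\mu)/|W|\qquad(\mu\to\infty).
\end{equation}

Let \(\omega\) be good. Then \(|c_{j,\omega}|\leq(|W||\Omega|)^{-1/2}\), and expansion in \(\Phi\) gives \(\Theta_\omega=|W||\Omega|\sum_{\mu_j=|\omega|}\overline{c_{j,\omega}}\,\phi_j\). Applying~\eqref{eq:sep} to \(W\omega-\omega\), we obtain
\begin{equation}
\label{eq:good}
1-\varepsilon\leq\Big|\int a\,\Theta_\omega e_{-\omega}\Big|\leq\sqrt{|W||\Omega|}\sum_{j:\mu_j=|\omega|}\Big|\int a\,\phi_je_{-\omega}\Big|.
\end{equation}
Next let \(\Xi_j\) be the set of good points of length \(\mu_j\). The sum \(\sum_{\omega\in\Xi_j}|\widetilde a(\xi-\omega)|\) is at most \(1+\varepsilon\) for all \(\xi\), and it is \(\mathcal O(\mu_j^{-n-1})\) for \(|\xi|\leq(1-\varepsilon)\mu_j\). For large \(j\) it is therefore at most \((1+\varepsilon)(1-\varepsilon)^{-n}(1+|\xi|^n)/(1+\mu_j^n)\) for all \(\xi\). Integrating against the measures that represent \(\phi_j\) on \(\Omega\) gives
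\[
\sum_{\omega\in\Xi_j}\Big|\int a\,\phi_je_{-\omega}\Big|\leq(1+\varepsilon)(1-\varepsilon)^{-n}\beta.
\]
Now sum~\eqref{eq:good} over the good points of length at most \(\mu\), use~\eqref{eq:count}, and let \(\mu\to\infty\) and then \(\varepsilon\to0\). The result is \(\beta\geq\sqrt{|W|/|\Omega|}\).

\medskip
\noindent\textbf{Boxes.}
Theorem~\ref{thm:coxeter} gives \(|W|\geq2^d\), and boxes attain equality. If \(|W|=2^d\), then \(W\) has exactly \(d\) reflections. Their normals form a basis, because \(\Omega\) is bounded. They are orthogonal, since otherwise conjugating one reflection by another would give a further reflection. Hence \(\Omega\) is a box.
\end{proof}

\subsection{Step 4: Neural Network Approximation}
\subsubsection{Curved Boundaries}
We first show that an eigenfunction close to \(\CR_k\) has its Fourier transform concentrated on a set of measure \(\mathcal O(k)\). No bound on the parameters is needed.

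\begin{lemma}
\label{lem:ridge}
Let \(\Omega'\Subset\Omega\), \(\chi\in C_c^\infty(\Omega';[0,1])\) and \(\varepsilon>0\). There is \(C\) such that, whenever \(\mu_j\geq C\) and \(N\in\CR_k\), some set \(E\subseteq\BR^d\) of measure at most \(Ck\) satisfies
\[
\|\widehat{\chi\phi_j}\|_{L^2(\BR^d\setminus E)}\leq\varepsilon+2^{d/2+2}\|\phi_j-N\|_{L^2(\Omega')}.
\]
\end{lemma}
\begin{proof}
Write \(\phi=\phi_j\), extended by zero, \(\mu=\mu_j\), \(u=\chi\phi\) and \(\eta=2^{-d/2-2}\). Choose \(\delta\leq1\) such that \(\supp\chi+B(0,\delta)\subseteq\Omega'\) and \(\delta\|\nabla\chi\|_\infty\leq\eta\varepsilon/2\). Let \(\mathcal H\) be the \(L^2\) space of the uniform probability measure on \(B(0,\delta)\). Let \(\mathcal V\subseteq\mathcal H\) be the linear space of all ridge sums with the same \(k\) directions as \(N\), and put \(\mathfrak d(\xi)=\dist_{\mathcal H}(e_\xi,\mathcal V)\).

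\medskip
\noindent\textbf{Concentration.}
The \(\mathcal H\)-valued function \(x\mapsto u(x+\cdot)\) has Fourier transform \(\widehat u(\xi)e_\xi\). Projecting onto \(\mathcal V^\perp\) and applying Plancherel's theorem gives
\[
\int|\widehat u(\xi)|^2\,\mathfrak d(\xi)^2\dd\xi=\int\dist_{\mathcal H}(u(x+\cdot),\mathcal V)^2\dd x\leq\big(\delta\|\nabla\chi\|_\infty+\|\phi-N\|_{L^2(\Omega')}\big)^2.
\]
For the inequality we used \(\chi(x)N(x+\cdot)\in\mathcal V\) and
\[
u(x+z)-\chi(x)N(x+z)=(\chi(x+z)-\chi(x))\phi(x+z)+\chi(x)(\phi-N)(x+z).
\]
Thus the \(L^2\)-norm of \(\widehat u\) on \(\{\mathfrak d>\eta\}\) is at most \(\varepsilon/2+\eta^{-1}\|\phi-N\|_{L^2(\Omega')}\).

Since \(\|\nabla\phi\|_{L^2(\Omega)}=\mu\), we have \(\|(\Delta+\mu^2)u\|_{L^2}\leq C_\chi\mu\) for \(\mu\geq1\). The norm of \(\widehat u\) on \(\{||\xi|-\mu|>R\}\) is therefore at most \(C_\chi/R\). Take \(R=2C_\chi/\varepsilon\), assume \(\mu\geq\max\{1,2R\}\), and set
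\[
E\coloneqq\{\xi:\mathfrak d(\xi)\leq\eta,\ ||\xi|-\mu|\leq R\}.
\]
This set satisfies the asserted inequality.

\medskip
\noindent\textbf{The measure of \(E\).}
Let \(\mathcal P\) be the orthogonal projection of \(\mathcal H\) onto the polynomials of degree at most \(M=\lceil11\mu\rceil\). Conditional expectation with respect to \(w\cdot z\) preserves these polynomials. Indeed, if \(w\) is the first coordinate vector, the average of a monomial \(z_1^pz_2^{l_2}\cdots z_d^{l_d}\) over a slice is zero unless all \(l_i\) are even, and is then a multiple of \(z_1^p(\delta^2-z_1^2)^{(l_2+\dots+l_d)/2}\). The conditional expectation is an orthogonal projection, so it commutes with \(\mathcal P\). Hence \(\mathcal P\) maps each ridge function to a polynomial ridge function with the same direction, and \(\dim\mathcal P\mathcal V\leq k(M+1)\).

Let \(E_1=\{\xi:|\xi|\leq2\mu,\ \mathfrak d(\xi)\leq1/4\}\). For \(\xi\in E_1\), Taylor's formula gives \(\|e_\xi-\mathcal Pe_\xi\|_{\mathcal H}\leq(2\mu)^{M+1}/(M+1)!\leq1/4\), so \(\dist_{\mathcal H}(e_\xi,\mathcal P\mathcal V)\leq1/2\). If \((v_i)\) is an orthonormal basis of \(\mathcal P\mathcal V\), then
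\[
\frac34|E_1|\leq\sum_i\int_{\BR^d}|\langle e_\xi,v_i\rangle_{\mathcal H}|^2\dd\xi=\frac{(2\pi)^d}{|B(0,\delta)|}\dim\mathcal P\mathcal V\leq Ck\mu.
\]
Dilations preserve ridge directions, so \(\mathfrak d(s\xi)\leq s^{-d/2}\mathfrak d(\xi)\) for \(0<s\leq1\). Hence \(sE\subseteq E_1\) for \(1/2\leq s\leq1\). Let \(A(\rho)\) be the surface measure of \(E\cap\{|\xi|=\rho\}\). Polar coordinates give \(A(\rho)\,\rho\,(1-2^{-d})/d\leq|E_1|\), and so \(A(\rho)\leq Ck\) for \(|\rho-\mu|\leq R\). Integrating in \(\rho\) gives \(|E|\leq Ck\).
\end{proof}

The next lemma expresses the dispersion caused by one reflection at a curved boundary. Its proof is in Appendix~\ref{app:wkb}.

\begin{lemma}
\label{lem:wkb}
Suppose that \(\Omega\) has a curved point of rank \(r\). There are \(T>0\), a ball \(Z\subseteq\{3/4\leq|\zeta|\leq3/2\}\), and \(a,\chi\in C_c^\infty(\Omega;[0,1])\) with \(a\neq0\), such that the following holds with \(U_h=\exp(iTh\Delta_\Omega/2)\). For \(\zeta\in Z\) and \(0<h\leq1\), the function \(v=U_h(ae_{\zeta/h})\) satisfies
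\[
\|(1-\chi^2)v\|_{L^2(\Omega)}\leq Ch^d,\qquad\|\widehat{\chi v}\|_{L^\infty(\BR^d)}\leq Ch^{r/2}.
\]
\end{lemma}

\begin{proposition}
\label{prop:hard}
Suppose that \(\Omega\) has a curved point of rank \(r\). There are \(\Omega'\Subset\Omega\) and \(c,h_0>0\) such that, for every eigenbasis and every \(h<h_0\), some \(j\in J_h\) satisfies
\[
\|\phi_j-N\|_{L^2(\Omega')}\geq c\quad\text{for all }N\in\CR_k\text{ with }k\leq ch^{-r/2}.
\]
\end{proposition}
\begin{proof}
Take the objects of Lemma~\ref{lem:wkb}, and let \(\Omega'\Subset\Omega\) contain the supports of \(a\) and \(\chi\). By~\eqref{eq:proj}, for small \(h\),
\[
\sum_{j\in J_h}\|\widehat{a\phi_j}\|^2_{L^2(Z/h)}=(2\pi h)^{-d}\int_Z\|\Pi_h(ae_{\zeta/h})\|^2_{L^2}\dd\zeta\geq ch^{-d}.
\]
By~\eqref{eq:weyl}, some \(\phi=\phi_j\) with \(j\in J_h\) has \(\|\widehat{a\phi}\|_{L^2(Z/h)}\geq c_1\), where \(c_1>0\) is independent of \(h\) and \(\Phi\).

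Define \(K\colon L^2(\BR^d)\to L^2(Z/h)\) by letting \(K\widehat f\) be the restriction to \(Z/h\) of the Fourier transform of \(aU_h^*(\chi f)\). This operator is a contraction, and
\[
(K\widehat f)(\xi)=(2\pi)^{-d/2}\langle f,\chi U_h(ae_\xi)\rangle.
\]
By Plancherel's theorem and Lemma~\ref{lem:wkb}, the kernel of \(K\) is bounded by \(Ch^{r/2}\). Estimating the Hilbert--Schmidt norm gives \(\|\mathbf 1_EK\mathbf 1_E\|\leq Ch^{r/2}|E|\) for every measurable set \(E\).

We have \(U_h^*\phi=\lambda\phi\) with \(|\lambda|=1\). Hence, for \(\xi\in Z/h\),
\[
\lambda\,\widehat{a\phi}(\xi)-(K\widehat{\chi\phi})(\xi)=(2\pi)^{-d/2}\langle\phi,(1-\chi^2)U_h(ae_\xi)\rangle=\mathcal O(h^d).
\]
This difference has norm \(\mathcal O(h^{d/2})\) in \(L^2(Z/h)\). Given \(N\in\CR_k\), apply Lemma~\ref{lem:ridge} to both \(a\) and \(\chi\) with \(\varepsilon=c_1/4\), and let \(E\) be the union of the two resulting sets. Then
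\begin{align*}
c_1&\leq\|\widehat{a\phi}\|_{L^2(\BR^d\setminus E)}+\|\widehat{\chi\phi}\|_{L^2(\BR^d\setminus E)}+\|\mathbf 1_EK\mathbf 1_E\|+Ch^{d/2}\\
&\leq\frac{c_1}2+2^{d/2+3}\|\phi-N\|_{L^2(\Omega')}+Ckh^{r/2}+Ch^{d/2}.
\end{align*}
If \(h\) and \(kh^{r/2}\) are small enough, the last two terms add up to at most \(c_1/4\), and the claim follows.
\end{proof}

We use Maurey's sampling lemma in the following form.

\begin{lemma}[\cite{Pis81,Bar93}]
\label{lem:maurey}
Let \(\mathcal S\) be a subset of a Hilbert space whose elements have norm at most \(M\). Every point of the closed convex hull of \(\mathcal S\) lies within \(2M/\sqrt k\) of the average of some \(k\) elements of \(\mathcal S\), with repetitions allowed.
\end{lemma}

\begin{proof}[\textbf{Proof of Theorem~\ref{main2}}]
(1) Put \(h=c'k^{-2/r}\) with \(c'\) small, take \(j\) from Proposition~\ref{prop:hard}, and let \(g=\phi_j/(1+\mu_j^n)\). Since \(\mu\coloneqq\mu_j\) is comparable to \(k^{2/r}\), the case \(s=0\) follows.

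For \(s=1\), let \(N\in\CR_k\) belong to \(H^1(\Omega)\). Convolution preserves ridge directions, so \(\widetilde N\coloneqq-\mu^{-2}(\Delta\kappa_\mu)*N\) belongs to \(\CR_k\). By~\eqref{eq:repro},
\[
\phi_j-\widetilde N=-\mu^{-2}\sum_{i=1}^d(\partial_i\kappa_\mu)*\partial_i(\phi_j-N)\quad\text{on }\Omega'.
\]
Young's inequality gives \(c\leq\|\phi_j-\widetilde N\|_{L^2(\Omega')}\leq C\mu^{-1}\|\phi_j-N\|_{H^1(\Omega)}\), as required.

(2) Take \(j\in J_h\) from Proposition~\ref{prop:hard} and \(k=\lfloor ch^{-r/2}\rfloor\). By Lemma~\ref{lem:maurey}, some sum of \(k\) plane waves lies within \(C\|\phi_j\|_{\CA(\Omega')}/\sqrt k\) of \(\phi_j\) in \(L^2(\Omega')\). Hence \(\|\phi_j\|_{\CA(\Omega')}\geq c\mu_j^{r/4}\). Estimate~\eqref{eq:local}, with weight \(m\), gives \(\|\phi_j\|_{\CB^m(\Omega)}\geq c\mu_j^{m+r/4}\) for infinitely many \(j\). By the closed graph theorem, this excludes the inclusion when \(n<m+r/4\).
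\end{proof}

\subsubsection{Cosine and ReLU Networks}
For an eigenfunction, a bound on ReLU coefficients implies a bound on the Fourier mass in the interior.

\begin{lemma}
\label{lem:relu}
If \(\Phi\) has the ReLU property and \(\Omega'\Subset\Omega\), then \(\sup_{\mu_j\geq1}\|\phi_j\|_{\CA(\Omega')}<\infty\).
\end{lemma}
\begin{proof}
Let \(0<\delta<\dist(\Omega',\partial\Omega)\). Choose an even Schwartz function \(\varrho\geq0\) on \(\BR\) with \(\varrho(0)=1\) and \(\supp\widehat\varrho\subseteq(-\delta,\delta)\). For \(\mu=\mu_j\geq1\), put
\[
m(\xi)=\frac{\varrho(|\xi|-\mu)+\varrho(|\xi|+\mu)}{1+\varrho(2\mu)}.
\]
This Schwartz function equals \(1\) for \(|\xi|=\mu\), and it is a superposition of the symbols \(\cos(t|\xi|)\) with \(t\in\supp\widehat\varrho\). By finite propagation speed, \(m(D)\) is convolution with a radial function in \(C_c^\infty(B(0,\delta))\). Thus~\eqref{eq:mean} gives \(\phi_j=-\mu^{-2}\Delta m(D)\phi_j\) on \(\Omega'\).

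For \(|w|=1\) we have
\[
\Delta m(D)\ReLU(w\cdot x+b)=\frac1{2\pi}\int_\BR m(sw)\,e^{is(w\cdot x+b)}\dd s,
\]
which is the transform of a measure of mass at most \(\|\varrho\|_{L^1}/\pi\). Let \(N_k\to\phi_j/(1+\mu^2)\) be networks as in~\eqref{eq:relu}. Then \(\Delta m(D)N_k=\check\sigma_k\), with \(\|\sigma_k\|\) bounded independently of \(j\) and \(k\), and these functions converge to \(-\mu^2\phi_j/(1+\mu^2)\) in \(L^2(\Omega')\). A weak-\(*\) limit of the \(\sigma_k\) gives the bound.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{main3}}]
\textbf{Alcoves have both properties.}
Take the basis from Step~3 and \(\|g\|_{\CB^2_\Phi(\Omega)}\leq1\). Then \(g=\check\sigma\) on \(\Omega\) with \(\int(1+|\xi|^2)\dd|\sigma|\leq C\). Hence \(g\) lies in the \(H^1\)-closed convex hull of the functions \(a\cos(w\cdot x+b)\) with \(|a|(1+|w|^2)\leq2C\). These are bounded in \(H^1(\Omega)\), so Lemma~\ref{lem:maurey} gives the cosine property.

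Suppose \(\Omega\subseteq B(0,R)\), and write \(\xi=\rho w\) with \(|w|=1\). For \(x\in\Omega\), Taylor's formula gives
\[
e_\xi(x)=e^{-i\rho R}+i\rho e^{-i\rho R}\ReLU(w\cdot x+R)-\rho^2\int_{-R}^Re^{i\rho b}\ReLU(w\cdot x-b)\dd b.
\]
Thus \(g\) also lies in the \(H^1\)-closed convex hull of the functions \(\gamma+a\ReLU(w\cdot x+b)\) with \(|\gamma|,|a|\leq C'\), \(|w|=1\) and \(|b|\leq R\). Lemma~\ref{lem:maurey} gives the ReLU property.

\medskip
\noindent\textbf{The cosine property forces an alcove.}
Apply it to \(g=\phi_j/(1+\mu_j^2)\). The networks~\eqref{eq:cos} are transforms of measures with \(\int(1+|\xi|^2)\dd|\sigma_k|\leq C\). A weak-\(*\) limit obeys the same bound and represents \(g\) on \(\Omega\). Hence \(\sup_j\beta_j\leq C\) for \(n=2\), and Theorem~\ref{main1} applies.

\medskip
\noindent\textbf{The ReLU property forces an alcove.}
The proof of Theorem~\ref{main2}(2) shows that a curved point is incompatible with Lemma~\ref{lem:relu}. So let \(\Omega\) be a polyhedron. By Lemma~\ref{lem:relu}, \eqref{eq:weyl} and Proposition~\ref{prop:wedge}, wherever \(\Omega\) is locally a wedge, its angle satisfies \(\pi/\alpha\in\BZ\). It remains to show that \(\Omega\) is convex.

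Otherwise one of the local graph functions, which are continuous and piecewise affine, is not convex. Its restriction to some segment is then not convex. After a small perturbation, this segment meets the interfaces between the affine pieces only transversally, at interior points of cells of dimension \(d-2\). At one of these points the slope decreases. There \(\Omega\) is a wedge with \(\pi<\alpha<2\pi\), which is a contradiction.
\end{proof}

\section{Conclusion and Future Directions}
The passage from eigenfunction expansions to Barron functions, on which the theory for the hypercube rests, is available exactly on the alcoves, and it is most efficient on boxes. On a smooth domain it costs at least \((d-1)/4\) derivatives, and no choice of activation or parameters restores a dimension-independent rate. A Barron theory for general domains therefore cannot be based on absolute summability in an orthonormal eigenbasis.

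Three questions are not settled here. First, on polyhedra that are not alcoves, our obstruction uses the parameter bounds in~\eqref{eq:cos} and~\eqref{eq:relu}, and we do not know the best rate for unrestricted networks. Second, Lemma~\ref{lem:relu} gives only interior bounds, while Step~1 needs bounds up to the boundary. For this reason Theorem~\ref{main3}(2) does not cover all Lipschitz domains. Third, the two exponents in Remark~\ref{rmk:pde} differ by a factor of about two. The true exponent may depend on the billiard dynamics and on the eigenbasis.

\appendix
\section{Omitted Proofs in Section~\ref{sec:3}}
\label{sec:A}

\subsection{Proof of Lemma~\ref{lem:blowup}}
\label{app:blowup}
Put \(\Omega_h=(\Omega-x)/h\). Let \(H=\BR^d\) if \(x\in\Omega\), and \(H=H_x\) if \(x\) is regular. Every compact subset of \(H\) lies in \(\Omega_h\) for small \(h\), and every compact subset of \(\BR^d\setminus\overline H\) is disjoint from \(\Omega_h\) for small \(h\). On \(L^2(\BR^d)\), consider the self-adjoint operators
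\[
G_h=\mathbf 1_{\Omega_h}(I-\Delta_{\Omega_h})^{-1}\mathbf 1_{\Omega_h},\qquad G=\mathbf 1_H(I-\Delta_H)^{-1}\mathbf 1_H,
\]
with the given boundary condition. Their spectra lie in \([0,1]\). We claim that \(G_h\to G\) strongly.

Let \(u_h=G_hf\). The pairs \((u_h,\nabla u_h)\), extended by zero outside \(\Omega_h\), are bounded in \(L^2(\BR^d)\). Any weak limit vanishes outside \(H\) and has the form \((u,\nabla u)\) on \(H\). In the Dirichlet case \(u\) also belongs to \(H^1(\BR^d)\), so \(u\in H^1_0(H)\). We may pass to the limit in
\[
\int_{\Omega_h}(\nabla u_h\cdot\nabla v+u_hv)=\int_{\Omega_h}fv
\]
for \(v\in C_c^\infty(H)\) in the Dirichlet case, and for \(v\in C_c^\infty(\BR^d)\) in the Neumann case. These test functions are dense in the respective form domains on \(H\), so \(u=Gf\). Moreover,
\[
\|u_h\|^2_{H^1(\Omega_h)}=\langle f,u_h\rangle\to\langle f,u\rangle=\|u\|^2_{H^1(H)}.
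\]
The weak convergence of the pairs is therefore strong, which proves the claim.

Define \(\varphi(s)=m(\sqrt{1/s-1})\) for \(0<s<1\), and \(\varphi(0)=\varphi(1)=0\). This function is continuous on \([0,1]\), so \(\varphi(G_h)\to\varphi(G)\) strongly by polynomial approximation. By scaling, the sum in the lemma equals \(\langle\varphi(G_h)g,g\rangle\). It thus converges to \(\langle m(\sqrt{-\Delta_H})g,g\rangle\). On a half-space, the method of images gives \(m(\sqrt{-\Delta_H})g=m(|D|)(g+\varsigma\,g\circ R_x)|_H\), and the lemma follows. \qed

\subsection{Proof of Lemma~\ref{lem:wkb}}
\label{app:wkb}
We use the classical geometric optics construction for a transversal reflection. Choose coordinates in which the curved point is the origin and \(\Omega=\{x_d>\psi(x')\}\) nearby, where \(\nabla\psi(0)=0\) and the matrix \((\partial_{pq}\psi(0))_{p,q\leq r}\) is invertible. Let \(\nu\) be the inward unit normal and \(\mathbf e=(0,\dots,0,1)\).

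\medskip
\noindent\textbf{The phase.}
For \(\zeta\) near \(-\mathbf e\), the problem
\[
|\nabla\Psi|=|\zeta|,\qquad\Psi=\zeta\cdot x\ \text{ and }\ \partial_\nu\Psi=-\zeta\cdot\nu\quad\text{on }\partial\Omega
\]
is noncharacteristic. It has a solution on a ball \(B(0,3\rho)\) that is smooth in \((x,\zeta)\). For \(\zeta=-\mathbf e\), differentiating \(\Psi(x',\psi(x'))=-\psi(x')\) twice gives \(\partial_{pq}\Psi(0)=-2\partial_{pq}\psi(0)\) for \(p,q<d\). After decreasing \(\rho\) and the range of \(\zeta\), we may assume that the matrix \((\partial_{pq}\Psi)_{p,q\leq r}\) stays close to a fixed invertible matrix throughout this ball.

\medskip
\noindent\textbf{The amplitudes.}
Put \(T=2\rho\). Let \(a\neq0\) be a smooth function with values in \([0,1]\), supported in a small ball about \(\rho\mathbf e\), and let \(Z\) be a small ball about \(-\mathbf e\). For \(0\leq l\leq d\), set
\[
a_l(t,x)=\frac{(it/2)^l}{l!}(\Delta^la)(x-t\zeta).
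\]
With \(a_{-1}=b_{-1}=0\), these functions satisfy \((\partial_t+\zeta\cdot\nabla)a_l=\frac i2\Delta a_{l-1}\). Define \(b_l\) recursively by the transport equation
\[
\big(\partial_t+\nabla\Psi\cdot\nabla+\tfrac12\Delta\Psi\big)b_l=\tfrac i2\Delta b_{l-1},
\]
with data on the noncharacteristic surface \(\BR\times\partial\Omega\) given by
\[
b_l=-a_l\quad\text{(Dirichlet)},\qquad b_l=a_l-\frac{i\,\partial_\nu(a_{l-1}+b_{l-1})}{\zeta\cdot\nu}\quad\text{(Neumann)}.
\]
The \(a_l\) are supported on the incident rays, which are close to \(t\mapsto(\rho-t)\mathbf e\). The \(b_l\) are supported on the reflected rays, which are close to \(t\mapsto(t-\rho)\mathbf e\). If \(\supp a\) and \(Z\) are small enough, all these rays stay in \(B(0,2\rho)\) for \(0\leq t\leq T\). In addition, \(b_l(0,\cdot)\) and \(a_l(T,\cdot)\) vanish on \(\Omega\), and the \(b_l(T,\cdot)\) are supported in a fixed compact subset of \(\Omega\). Choose \(\chi\) equal to \(1\) on that subset.

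\medskip
\noindent\textbf{The error.}
On \([0,T]\times\Omega\), put
\[
u=e^{-it|\zeta|^2/(2h)}\sum_{l=0}^dh^l\big(a_le^{i\zeta\cdot x/h}+b_le^{i\Psi/h}\big).
\]
The eikonal and transport equations give \((i\partial_t+\frac h2\Delta)u=\mathcal O(h^{d+1})\). In the Dirichlet case \(u\) satisfies the boundary condition exactly. In the Neumann case,
\[
\partial_\nu u=h^d\,\partial_\nu(a_d+b_d)\,e^{i(\zeta\cdot x-t|\zeta|^2/2)/h}\quad\text{on }\partial\Omega.
\]
We then subtract \(h^d\,\widetilde b\,e^{i(\zeta\cdot x-t|\zeta|^2/2)/h}\) from \(u\), where \(\widetilde b\in C_c^\infty((0,T)\times B(0,2\rho))\) depends smoothly on \(\zeta\) and satisfies \(\widetilde b=0\) and \(\partial_\nu\widetilde b=\partial_\nu(a_d+b_d)\) on \(\partial\Omega\). This restores the boundary condition and changes the residual by \(\mathcal O(h^d)\).

In both cases \(u(0)=ae_{\zeta/h}\). Duhamel's formula gives, uniformly in \(\zeta\in Z\),
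\[
v=e^{-iT|\zeta|^2/(2h)}\sum_{l=0}^dh^l\,b_l(T,\cdot)\,e^{i\Psi/h}+\mathcal O(h^d)\quad\text{in }L^2(\Omega).
\]
The first estimate of the lemma follows from the choice of \(\chi\).

For the second we use the stationary phase bound~\cite[Chapter~VIII, \S\S2--3]{Ste93}. If \(b\in C_c^\infty(\BR^r)\), and \(\varphi\) is real and smooth with invertible Hessian on \(\supp b\), then
\[
\sup_{\eta\in\BR^r}\Big|\int_{\BR^r}b(y)\,e^{i\varphi(y)/h-i\eta\cdot y}\dd y\Big|\leq Ch^{r/2},
\]
and \(C\) is uniform when \(b\) and \(\varphi\) depend smoothly on a parameter in a compact set. Apply this in the variables \(x_1,\dots,x_r\) to each \(b_l(T,\cdot)e^{i\Psi/h}\), and integrate in the remaining variables. We obtain \(\|\widehat{\chi v}\|_{L^\infty}\leq Ch^{r/2}+Ch^d\), which completes the proof. \qed

\end{document}
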